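# Limit Points of Approximate Q-learning and SARSA(0) under the ε-greedy Policy: a Pruned Differential Inclusion Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gopalan and Thoppe (2022) proved that linear Q-learning and SARSA(0) with $\epsilon$-greedy exploration converge to an internally chain transitive set of a Differential Inclusion (DI). This condition is only necessary, because the DI has solutions that the algorithms do not follow. We prune its solutions by induction on the number of independent ties between actions. Under a mild stepsize condition, we show that the iterates converge to a chain transitive set of the pruned system. We then prove, in any dimension and for any number of ties, that a nondegenerate equilibrium can be the limit if and only if it is a sink. For almost every problem with two features, all equilibria are nondegenerate. The criterion differs from stability of the DI: we give an example in which the iterates converge almost surely to an equilibrium that is unstable for the DI.

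## 1 Introduction

The long-run behavior of Reinforcement Learning (RL) with function approximation and greedy action selection has been a recognized problem since Sutton (1999). For linear Q-learning and SARSA(0) under $\epsilon$-greedy exploration, Gopalan and Thoppe (2022) showed that the limit set is internally chain transitive for a DI. Their theorem lists the candidates for the limit. It does not say which candidates occur. In this work, we shorten the list and decide the question for nondegenerate equilibria.

To see what is missing, consider a Stochastic Approximation (SA) scheme

$$\theta_{n+1}=\theta_n+\alpha_n[f(\theta_n)+M_{n+1}].\tag{1}$$

For smooth $f$, the limit set theorem has two companions (Benaïm, 1999). Linearly unstable equilibria are avoided, and stable ones are reached with positive probability. Under $\epsilon$-greedy exploration, $f$ jumps wherever two actions tie, and equilibria often lie exactly on these ties. There is no Jacobian at such points. The DI also has many solutions through them, and the noise has finite support.

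Our approach is to magnify the DI in the directions that break the ties. The result is a piecewise constant inclusion, which tells us whether the iterates are held at the ties or driven away from them. We discard the solutions that slide through points of the second kind. Our main result says that the iterates follow only the remaining solutions, and it characterizes the equilibria that can be limits.

The examples in Section 3 show that the gain is strict. In the first, a sliding-mode equilibrium is never the limit, although the drifts on both sides point towards the boundary. In the second, the earlier theorem allows a continuum of periodic orbits, while ours gives almost sure convergence to one point.

**Related Work:** Gordon (2000) showed that a trajectory-based linear SARSA(0) converges to a bounded region. For smooth approximations of the $\epsilon$-greedy policy, Meyn (2023) and Liu et al. (2025) prove boundedness of linear Q-learning, and Mehta and Meyn (2026) prove convergence in dimension one. Later versions of Gopalan and Thoppe (2022) add idealized replay and a target network, and keep the same DI.

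For general inclusions, the limit set theorem is due to Benaïm et al. (2005). Faure and Roth (2010) prove convergence to attractors with positive probability, but our sinks need not be attractors of the DI. Borkar and Shah (2023) reduce the DI to Filippov's when the noise has a density. That reduction retains the repelling sliding motions that we remove.

Avoidance of unstable equilibria of smooth fields goes back to Pemantle (1990) and Brandière and Duflo (1996). We use the version of Raimond and Tarrès (2023). Bianchi et al. (2023) and Davis et al. (2021) treat subgradient descent by showing that the iterates stay close to a manifold and then projecting onto it, and we borrow this plan. Their drift points towards the manifold by an angle condition. Ours is not a subgradient, and it may rotate around the manifold or repel from it.

Several other ideas have precedents. Selection by small noise at one hyperplane is studied by Pilipenko and Proske (2015). Our induction on ties resembles the induction on faces for random walks in orthants (Fayolle et al., 1995). Our hyperbolicity condition is a form of isolation in the sense of Conley (1978), and our projection comes from the equivalent control method (Utkin, 1992). Stable random systems with unstable deterministic limits are known in other settings (Bramson, 1999; Herzog and Mattingly, 2015).

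## 2 Setup and Main Result

We first recall the algorithm and its DI. We then describe the pruning and state the main result.

Let $(\mathcal S,\mathcal A,\gamma,P,r)$ be a finite Markov Decision Process (MDP) with $\gamma\in[0,1)$, and let $\bar r(s,a)$ be the expected one-step reward. Let $\Phi\in\mathbb R^{|\mathcal S||\mathcal A|\times d}$ have rows $\phi^T(s,a)$. Fix $\epsilon\in(0,1]$ and $\epsilon'\in[0,1]$. For $\mathbf a\in\mathcal A^{\mathcal S}$, the policy $\pi^\epsilon_{\mathbf a}$ plays a uniformly random action with probability $\epsilon$, and $\mathbf a(s)$ otherwise. Write $\mathbf a(\theta)$ for the greedy policy of $\Phi\theta$, with ties broken by a fixed order on $\mathcal A$.

$\mathcal B_1$. $\Phi$ has full column rank.

$\mathcal B_2$. Every $\pi^\epsilon_{\mathbf a}$ induces an irreducible aperiodic chain. Its stationary state-action distribution is denoted by $\mu_{\mathbf a}$.

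Given the past, the algorithm draws $(s_n,a_n)\sim\mu_{\mathbf a(\theta_n)}$, $s_n'\sim P(\cdot|s_n,a_n)$ and $a_n'\sim\pi^{\epsilon'}_{\mathbf a(\theta_n)}(\cdot|s_n')$, and sets

$$\theta_{n+1}=\theta_n+\alpha_n\delta_n\phi(s_n,a_n),\qquad \delta_n=r(s_n,a_n,s_n')+\gamma\phi^T(s_n',a_n')\theta_n-\phi^T(s_n,a_n)\theta_n.\tag{2}$$

This is the scheme of Gopalan and Thoppe (2022). It is Q-learning for $\epsilon'=0$ and SARSA(0) for $\epsilon'=\epsilon$. It has the form (1) with $f(\theta)=f_{\mathbf a(\theta)}(\theta)$, where

$$f_{\mathbf a}(\theta)=\Phi^T\mathrm{diag}(\mu_{\mathbf a})\bar r-A_{\mathbf a}\theta,\qquad A_{\mathbf a}=\Phi^T\mathrm{diag}(\mu_{\mathbf a})(\mathrm{Id}-\gamma P_{\mathbf a})\Phi,$$

and $P_{\mathbf a}((s,a),(s',a'))=P(s'|s,a)\pi^{\epsilon'}_{\mathbf a}(a'|s')$.

$\mathcal B_3$. $\alpha_n>0$, $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.

$\mathcal B_4$. $\theta^TA_{\mathbf a}\theta>0$ for all $\mathbf a$ and all $\theta\ne0$.

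$\mathcal B_5$. $\sup_n|\alpha_{n+1}^{-1}-\alpha_n^{-1}|<\infty$.

Only $\mathcal B_5$ is new. It holds for $\alpha_n=c/(n+n_0)^\beta$ with $\beta\in(1/2,1]$.

**Ties.** The *pattern* of $\theta$ is the family $I(\theta)$ of sets $\arg\max_a\phi^T(s,a)\theta$, $s\in\mathcal S$, with no tie-breaking. Inclusions between patterns are meant state by state. The *tie vectors* of a pattern $I$ are the vectors $\phi(s,a)-\phi(s,b)$ with $a\ne b$ in $I(s)$. Let $V_I$ be their span and $\Pi_I$ the orthogonal projection onto it. Points with pattern $I$ lie in $V_I^\perp$.

A small move from such a point in a direction $x\in V_I$ produces the pattern

$$I[x](s)=\arg\max_{a\in I(s)}\phi^T(s,a)x.$$

If $x\ne0$, then $\dim V_{I[x]}<\dim V_I$, because $x\perp V_{I[x]}$. Let $\mathrm{Pol}(I)$ be the set of policies obtained by breaking the ties in $I[x]$ with the fixed order, as $x$ ranges over $V_I$. The DI of Gopalan and Thoppe is then

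$$\dot\theta\in h(\theta)=\mathrm{co}\{f_{\mathbf a}(\theta):\mathbf a\in\mathrm{Pol}(I(\theta))\}.\tag{3}$$

**Pruning.** A *pair* $(\theta,I)$ consists of a point and a pattern $I\subseteq I(\theta)$. Its *transverse inclusion* is

$$\dot x\in H(x)=\mathrm{co}\{\Pi_If_{\mathbf a}(\theta):\mathbf a\in\mathrm{Pol}(I[x])\},\qquad x\in V_I.\tag{4}$$

Here $\theta$ is frozen, so $H$ is constant on each of finitely many cones. Time intervals in the following definitions have positive length.

**Definition 2.1.** We proceed by induction on $\dim V_I$.

- A solution of (4) is *admissible* if there is no time interval on which $I[x(t)]$ equals a fixed pattern $J\ne I$ with $(\theta,J)$ expelling.
- The pair $(\theta,I)$ is *hyperbolic* if (4) has no nonzero bounded admissible solution on $\mathbb R$.
- A hyperbolic pair is *expelling* if some admissible solution starts at $0$ and leaves it. Otherwise it is *trapping*.

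A point $\theta$ takes these adjectives from $(\theta,I(\theta))$. A solution of (3) is *admissible* if there is no time interval on which its pattern is constant and it visits an expelling point.

Points without ties are trapping. If $\dim V_I=1$, let $v_+$ and $v_-$ be the velocities in (4) for $x>0$ and $x<0$. The pair is hyperbolic exactly when $v_+v_-\ne0$, and trapping exactly when $v_+<0<v_-$. Lemma B.1 gives an explicit test for hyperbolicity when $\dim V_I=2$.

A compact set $\Gamma$ is *admissibly chain transitive* if two conditions hold. First, each of its points lies on an admissible solution $\mathbb R\to\Gamma$ of (3). Second, for $x,y\in\Gamma$ and $\eta,T>0$, there are such solutions $\theta^1,\dots,\theta^m$ and times $T_i\ge T$ with

$$\theta^1(0)=x,\qquad|\theta^i(T_i)-\theta^{i+1}(0)|<\eta\quad(i<m),\qquad|\theta^m(T_m)-y|<\eta.$$

**Equilibria.** Let $\Delta(\theta)=\bar r+(\gamma P_{\mathbf a(\theta)}-\mathrm{Id})\Phi\theta$ be the vector of expected temporal differences. It is Lipschitz, since tied actions have equal values. Put $G(\theta)=\Phi^T\mathrm{diag}(\Delta(\theta))$, so that $f_{\mathbf a}(\theta)=G(\theta)\mu_{\mathbf a}$ whenever $\mathbf a$ is greedy at $\theta$. Let

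$$\mathcal T_I=\mathrm{span}\{\mu_{\mathbf a}-\mu_{\mathbf a'}:\mathbf a,\mathbf a'\in\mathrm{Pol}(I)\}.$$

Let $\theta_*$ be an equilibrium, that is, $0\in h(\theta_*)$, and let $I=I(\theta_*)$. We call $\theta_*$ *regular* if $V_I=\mathbb R^d$ or the following conditions hold.

$\mathcal R_1$. $\Pi_IG(\theta_*)$ maps $\mathcal T_I$ bijectively onto $V_I$. For $\vartheta\in V_I^\perp$ near $\theta_*$, the affine hull of $h(\vartheta)$ then meets $V_I^\perp$ in one point $g(\vartheta)$. This defines the smooth *sliding field* $g$.

$\mathcal R_2$. The Jacobian $Dg(\theta_*)$ has no eigenvalue on the imaginary axis.

$\mathcal R_3$. If $Dg(\theta_*)$ has an eigenvalue with positive real part, then the possible values of $\delta_n\phi(s_n,a_n)$ at $\theta_n=\theta_*$ span $\mathbb R^d$.

An equilibrium is *nondegenerate* if it is regular and hyperbolic. It is a *sink* if it is regular and trapping, and all eigenvalues of $Dg(\theta_*)$ have negative real part. The eigenvalue condition is void when $V_I=\mathbb R^d$. Finally, $\mathbb P_{n,\theta}$ denotes the law of (2) started from $\theta$ at time $n$.

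**Theorem 2.2 (Main Theorem).** *Suppose $\mathcal B_1,\dots,\mathcal B_5$ hold.*

1. *Almost surely, the iterates of (2) are bounded and converge to a compact, connected, admissibly chain transitive set of (3). In particular, they do not converge to an expelling point.*
2. *If a nondegenerate equilibrium $\theta_*$ is not a sink, then $\mathbb P_{n,\theta}(\theta_m\to\theta_*)=0$ for all $n$ and $\theta$.*
3. *If $\theta_*$ is a sink, then it has a neighborhood $O$ such that $\inf_{\theta\in O}\mathbb P_{n,\theta}(\theta_m\to\theta_*)\to1$ as $n\to\infty$.*

*Thus a nondegenerate equilibrium is the limit with positive probability, for some start, if and only if it is a sink.*

*Proof Outline.* Near a hyperbolic pair, a path at distance $\rho$ from $V_I^\perp$ must reach distance $2\rho$ within time $O(\rho)$, either forwards or backwards. Iterates that stay close to $V_I^\perp$ therefore stay within $O(\alpha_n)$ of it.

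At that scale, a bounded number of samples can imitate a solution of (4). If the pair is expelling, these samples start an escape, and the doubling property sustains it. This gives part 1.

If the pair is trapping, a projection removes the discontinuity up to an error of order $\alpha_n$. Parts 2 and 3 then reduce to statements about the smooth field $g$. Appendix A has the details. ∎

The next result, proved in Appendix B, concerns how often the hypotheses hold.

**Proposition 2.3 (Genericity).** *Fix $\mathcal S,\mathcal A,P,\gamma,\epsilon',d$ and $\epsilon<1$, and suppose $\mathcal B_2$ holds. For Lebesgue-almost every $(\Phi,r)$ satisfying $\mathcal B_1$ and $\mathcal B_4$, there are finitely many equilibria and all are regular. Moreover, those with $\dim V_I\le2$ are hyperbolic.*

For almost every problem, Theorem 2.2 therefore classifies all equilibria when $d\le2$ or $|\mathcal S|=|\mathcal A|=2$, and all nonzero equilibria when $d=3$.

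**Corollary 2.4 (Convergence to Sinks).** *Suppose $\mathcal B_1,\dots,\mathcal B_5$ hold and every admissibly chain transitive set is an isolated nondegenerate equilibrium. Then $(\theta_n)$ converges almost surely to a sink.*

This follows from parts 1 and 2, since there are at most countably many isolated equilibria.

**Remark 2.5.** Part 1 needs no assumption on the noise. Exploration gives every sample a probability bounded away from zero, and this is enough.

**Remark 2.6.** In any dimension, a pair is hyperbolic if some Lipschitz function, of any sign, decreases at rate at least one along admissible solutions of (4) while $x\ne0$. An excursion of a bounded solution away from $0$ could then have neither finite nor infinite length.

## 3 Illustration via Examples

Both examples have one state, $\gamma=0$ and $d=2$. Hence $\mathcal B_1$, $\mathcal B_2$ and $\mathcal B_4$ hold, and the two algorithms coincide. We write $\theta=(p,q)$.

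### 3.1 Case study: Equilibria on a single boundary

Gopalan and Thoppe (2022, Section 3.1) argue informally that the iterates escape from an unstable equilibrium between two greedy regions. When both drifts point away from the boundary, the equilibrium is expelling, and part 1 proves their claim. An equilibrium can also be avoided when both drifts point towards the boundary.

Take $\epsilon=1/2$ and three actions with features $(1,1),(1,0),(-1,1)$ and rewards $0,4,2$. The first two actions tie on the ray $q=0$, $p>0$. The vertical drift is $(2-3p)/6$ just above the ray and $1/3$ just below it. So the points with $p>2/3$ are trapping. The sliding field there is

$$g(p)=-\frac{(p-1)(3p-4)}{3p}.$$

Its zeros give two nondegenerate equilibria, with $g'(1)=1/3$ and $g'(4/3)=-1/4$. Both are internally chain transitive for (3). By Theorem 2.2, $(4/3,0)$ is a possible limit, while $(1,0)$ is almost surely not the limit, even if the algorithm starts there.

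### 3.2 Case study: Almost sure convergence to an unstable equilibrium

Take $\epsilon=3/4$ and five actions. The features $(2,\pm1)$ have reward $8$, the features $(1,\pm2)$ have reward $-36$, and the feature $(-1,0)$ has reward $-20$. The problem is symmetric under $q\mapsto-q$. Let

$$\Lambda(p,q)=\max\{5p-3|q|,\ 2|q|,\ -2p\},$$

which is positive away from the origin. Up to symmetry, the greedy regions are as follows.

| Region | Drift | $\dot\Lambda$ |
|---|---|---|
| $0<q<p$ | $(1-2.65p-0.5q,\ \ 2-0.5p-1.75q)$ | $-1-11.75p+2.75q$ |
| $q>\lvert p\rvert$ | $(-12-1.9p-0.5q,\ \ -18-0.5p-2.5q)$ | $-36-p-5q$ |
| $\lvert q\rvert<-p$ | $(2-1.9p,\ \ -1.5q)$ | $-4+3.8p$ |

On the ray $p=q>0$ we have $\Lambda=5p-3q$. This linear function has derivatives $-1-9q$ and $-6-3q$ along the two adjacent drifts. On the ray $-p=q>0$ we have $\Lambda=q-p$, with derivatives $-6-3.4q$ and $-2-3.4q$. On the ray $q=0$, $p>0$, both drifts have horizontal component $1-2.65p$. Hence $\dot\Lambda\le-1$ at almost every time at which a solution is outside the segment $[0,4)\times\{0\}$.

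**The DI.** The origin is an equilibrium. One solution leaves it along the horizontal axis and tends to $(20/53,0)$, so the origin is not Lyapunov stable. A solution can also leave the axis at any point on the way, after which it returns to the origin in finite time. This produces a continuum of periodic orbits, each internally chain transitive.

**The algorithm.** On $(0,4)\times\{0\}$, both drifts point away from the axis. These points are expelling, and a solution can arrive at one only by sliding along the axis. An admissible solution on $\mathbb R$ therefore never visits them. If it is nonzero at some time, then $\Lambda$ grows without bound along it in backward time. Part 1 now gives $\theta_n\to0$ almost surely, from every initial point.

Thus instability for (3) does not imply escape, even when the features span $\mathbb R^d$. The same function $\Lambda$ shows that the origin is a sink in our sense. It would not be hyperbolic if we counted all solutions of (4), which is the reason for the induction in Definition 2.1.

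## 4 Conclusion and Future Directions

We have shown that $\epsilon$-greedy linear Q-learning and SARSA(0) follow only the admissible solutions of their DI. Among nondegenerate equilibria, the possible limits are exactly the sinks.

Three questions remain. We have shown hyperbolicity to be generic only for at most two independent ties, and with more ties it must be checked. We have not excluded unstable periodic orbits that are admissible. Finally, like Gopalan and Thoppe, we sample from stationary distributions, so sampling along one trajectory needs a separate argument.

## A Proof of Main Result

We first state the two known results that we use. We then prove a deterministic lemma and a probabilistic lemma, and deduce Theorem 2.2.

Let $t_n=\sum_{m<n}\alpha_m$, and let $\bar\theta$ be the linear interpolation with $\bar\theta(t_n)=\theta_n$. A *limit path* is a locally uniform limit on $\mathbb R$ of $\bar\theta(u_k+\cdot)$ with $u_k\to\infty$.

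**Theorem A.1** (Gopalan and Thoppe, 2022, Theorem 2.1, together with Benaïm et al., 2005). *Under $\mathcal B_1,\dots,\mathcal B_4$, almost surely, $(\theta_n)$ is bounded, its limit set is compact and connected, and every limit path solves (3).*

**Theorem A.2** (Raimond and Tarrès, 2023, Theorem 2.2.4, for bounded noise). *Let $g$ be $C^2$ near a zero $y_*$. Suppose $Dg(y_*)$ has eigenvalues with positive real part, and let $P^+$ be their spectral projection. Let*

$$y_{n+1}=y_n+\alpha_n[g(y_n)+\xi_{n+1}+R_{n+1}]\tag{5}$$

*be adapted to $(\mathcal F_n)$, where $(\alpha_n)$ satisfies $\mathcal B_3$ and $(\xi_n)$ is a bounded martingale difference sequence. Suppose that, almost surely on an event $E$, we have $\sum_n|R_n|^2<\infty$ and $\liminf_n\mathbb E[|P^+\xi_{n+1}|^2\mid\mathcal F_n]>0$. Then $\mathbb P(E\cap\{y_n\to y_*\})=0$.*

### A.1 Conventions

**Samples.** Record the $n$-th sample as $e_n=(s_n,a_n,s_n',c_n)$. Here $c_n$ either says that $a_n'$ is chosen greedily or names the action drawn by exploration. Then $\delta_n\phi(s_n,a_n)=F(\theta_n,e_n)$. Each $F(\cdot,e)$ is Lipschitz, since a greedy $a_n'$ enters only through a maximum.

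By $\mathcal B_2$ and $\epsilon>0$, the possible samples form the same finite set $\mathcal E$ under every policy. Each has probability at least some $p_0>0$, given $\mathcal F_n=\sigma(e_m:m<n)$. For every pair $(\theta,I)$,

$$H(x)\subseteq H(0)\subseteq\mathrm{co}\{\Pi_IF(\theta,e):e\in\mathcal E\}.\tag{6}$$

**Patterns.** The definitions give two facts.

(P1) The set $\{\theta':I(\theta')\subseteq I\}$ is open, and $I(\theta')=I[\Pi_I\theta']$ on it.

(P2) If $J=I[x]$, then $\{x':I[x']\subseteq J\}$ is an open neighborhood of $x$, and $I[x']=J[\Pi_Jx']$ on it.

By (P2), $H(x')\subseteq H(x)$ for $x'$ near $x$. Also, $\Pi_J$ maps admissible solutions for $(\theta,I)$ in that neighborhood to admissible solutions for $(\theta,J)$. Admissibility in (4) is preserved by restriction, time shifts, concatenation and the scalings $x(t)\mapsto x(\rho t)/\rho$. We call a path *$\eta$-admissible* on an interval if it is uniformly within $\eta$ of an admissible solution there.

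**Time.** Let $n(t)=\min\{n:t_n\ge t\}$, $\alpha(t)=\alpha_{n(t)}$ and $\mathcal F(t)=\mathcal F_{n(t)}$. Assumption $\mathcal B_5$ gives $|\log\alpha_{n+1}-\log\alpha_n|\le C(\alpha_n+\alpha_{n+1})$. So the stepsizes in a time window of bounded length are comparable, up to a constant factor. In particular,

$$\sum_{i\ge0}\alpha(t_n+i\tau)\le C_\tau\sum_{m\ge n}\alpha_m^2.\tag{7}$$

Once the stepsizes are small, $\bar\theta$ has a fixed Lipschitz constant while it stays in a fixed ball.

The symbol $\omega$ denotes a bounded nonincreasing function on $(0,\infty)$ that decays faster than every power. Both $\omega$ and $C$ may change from line to line, and neither depends on time or on the start of the algorithm. A bound $\omega(u)$ on a probability needs proof only for large $u$. In this appendix, $r$ denotes a radius.

### A.2 Hyperbolicity forces doubling

**Lemma A.3.** *Fix a pair $(\theta,I)$.*

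*(a) Locally uniform limits of admissible solutions of (4) are admissible solutions.*

*If the pair is hyperbolic, then the following hold for every sufficiently large $T\ge2$.*

*(b) Let $\rho>0$ and $t-T\rho\le t_-\le t$. Let $z$ be a continuous path on $W=[t_-,t+T\rho]$ with $|z(t)|\ge\rho$. Suppose $W$ splits into at most two intervals on each of which $z$ is $(\rho/T)$-admissible. Suppose also that $t_-=t-T\rho$ or $|z(t_-)|\le\rho/T$. Then $\max_W|z|>2\rho$.*

*(c) Let $z$ be continuous with $|z|\le\tau/(2T)$ on $[t-\tau,t+\tau]$, and let $\rho_0>0$. Suppose that for each $\rho_j=2^j\rho_0\le\tau/(2T)$, on the window $[t-2T\rho_j,t+2T\rho_j]$, either $\max|z|>2\rho_j$ or $z$ is $(\rho_j/T)$-admissible. Then $|z(t)|<\rho_0$.*

*(d) If the pair is trapping, then (b) also holds with $W=[t_-,t]$.*

*Proof.* We use induction on $\dim V_I$. Dimension zero is trivial.

(a) Let $x^i\to x$. Since $H$ is upper semicontinuous with compact convex values, $x$ solves (4). Suppose $I[x]=J\ne I$ on $[t-\tau,t+\tau]$, with $(\theta,J)$ expelling. For large $i$, (P2) shows that $\Pi_Jx^i$ is an admissible solution for $(\theta,J)$ on this interval. It tends to zero uniformly. Part (c) for $J$, with $\rho_0$ arbitrary, shows that it vanishes on $[t-\tau/2,t+\tau/2]$ for large $i$. Then $I[x^i]=J$ there, a contradiction.

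(b) Normalize to $\rho=1$ and $t=0$, and suppose there are counterexamples with $T\to\infty$. Solutions of (4) share a Lipschitz constant, so a subsequence converges locally uniformly. By (a) and concatenation, the limit $x$ is admissible. It satisfies $|x|\le2$ and $|x(0)|\ge1$. Its domain is either $\mathbb R$ or a half-line $[t_*,\infty)$ with $x(t_*)=0$.

In the second case the average velocity tends to zero, so $0\in H(0)$ by (6). We may then extend $x$ by zero to $\mathbb R$. Both cases contradict hyperbolicity.

(c) Suppose $|z(t)|\ge\rho_0$, and put $u_0=t$. Assume $|u_j-t|\le T\rho_j$ and $|z(u_j)|\ge\rho_j$. Then $\rho_j\le\tau/(2T)$. Either directly or by (b), the $j$-th window contains a time $u_{j+1}$ with $|z(u_{j+1})|>\rho_{j+1}$. This time satisfies $|u_{j+1}-t|\le T\rho_{j+1}$. The construction never stops, which contradicts the bound on $z$.

(d) As in (b), counterexamples give an admissible $x$ with $|x|\le2$ and $|x(0)|\ge1$. Its domain is $(-\infty,0]$, or $[t_*,0]$ with $x(t_*)=0$. In the first case, (c) shows that $x$ vanishes at all sufficiently negative times. In both cases an admissible solution leaves $0$, so the pair is not trapping. ∎

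### A.3 Tracking and escape

Fix a pair $(\theta,I)$. If it is hyperbolic, fix $T$ as in Lemma A.3. Put

$$\bar x=\Pi_I\bar\theta,\qquad N_r=\{\theta':|\theta'-\theta|<r,\ I(\theta')\subseteq I\}.$$

For a time window $W$, define two events.

- $\mathrm{Stay}(W,\rho)$: on $W$, we have $\bar\theta\in N_r$ and $|\bar x|\le\rho$.
- $\mathrm{Bad}_\eta(W,\rho)$: on $W$, we have $\bar\theta\in N_r$ and $\min|\bar x|\le3\rho$, and $\bar x$ is not $\eta\rho$-admissible.

Both events shrink when $r$ decreases.

**Lemma A.4.** *Each of the following bounds holds for all sufficiently small $r$.*

*(a) Given $D,\eta>0$, for all $t$ and all $\rho\le1$,*
$$\mathbb P\big(\mathrm{Bad}_\eta([t,t+D\rho],\rho)\mid\mathcal F(t)\big)\le\omega(\rho/\alpha(t)).$$

*(b) If the pair is hyperbolic, then for $\tau\le\min(1,t)$ and $\rho>0$,*
$$\mathbb P\big(\mathrm{Stay}([t-\tau,t+\tau],\tfrac{\tau}{2T}),\ |\bar x(t)|\ge\rho\mid\mathcal F(t-\tau)\big)\le\omega(\rho/\alpha(t)).$$

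*(c) If the pair is expelling, then for $\tau\le1$,*
$$\mathbb P\big(\mathrm{Stay}([t,t+\tau],\tfrac{\tau}{6T})\mid\mathcal F(t)\big)\le\omega(\tau/\alpha(t)).$$

*Proof.* We again use induction on $\dim V_I$, the case of dimension zero being trivial.

**(a)** For an integer $\ell$, call $W=[t,t+D\rho]$ *$\ell$-good* if three conditions hold.

1. $\alpha(t)\le\rho/\ell$.
2. For all $k$ with $t_k\in W$, the sum $\sum_{m=n(t)}^k\alpha_mM_{m+1}\mathbf 1\{|\theta_m-\theta|\le1\}$ has norm at most $\rho/\ell$.
3. For each pattern $J=I[x]\ne I$ with $(\theta,J)$ expelling, the event in (c) for $(\theta,J)$ occurs on none of the subwindows $[t+i\rho/j,\,t+(i+1)\rho/j]\subseteq W$ with integers $i\ge0$ and $1\le j\le\ell$.

Fix $\ell$. Condition 1 holds when $\rho/\alpha(t)$ is large. The squared stepsizes in $W$ then sum to $O(\rho\alpha(t))$, so Azuma's inequality controls condition 2. The induction hypothesis controls the finitely many events in condition 3. Hence $W$ fails to be $\ell$-good with conditional probability at most $\omega(\rho/\alpha(t))$.

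It remains to find $\ell$ such that, with $r=1/\ell$, the event $\mathrm{Bad}_\eta$ never occurs on an $\ell$-good window. Suppose there is a counterexample for every $\ell$, with its own $t$, $\rho$ and sample path. The paths $z_\ell(u)=\bar x(t+\rho u)/\rho$ on $[0,D]$ are uniformly bounded and uniformly Lipschitz for large $\ell$. Along a subsequence, they converge uniformly to some $z$.

By conditions 1 and 2 and $r\to0$, the increments of $z_\ell$ differ by $o(1)$ from the integrals of the step function with values $\Pi_If_{\mathbf a(\theta_m)}(\theta)$. By (P1) and (P2), at each fixed $u\in(0,D)$ this step function lies in $H(z(u))$ for large $\ell$. Taking weak limits and using convexity, we see that $z$ solves (4).

Suppose $I[z]=J\ne I$ on some interval, with $(\theta,J)$ expelling. This interval contains some $[i/j,(i+1)/j]$. For large $\ell$, on the corresponding subwindow we have $I(\bar\theta)\subseteq J$, $|\bar\theta-\theta|<1/\ell$ and $|\Pi_J\bar\theta|=o(\rho)$. This violates condition 3. So $z$ is admissible, and $z_\ell$ is $\eta$-admissible for large $\ell$, a contradiction.

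**(b)** Put $\rho_j=2^j\rho$. By Lemma A.3(c), the event in question implies $\mathrm{Bad}_{1/T}([t-2T\rho_j,t+2T\rho_j],\rho_j)$ for some $\rho_j\le\tau/(2T)$. Apply (a) with $D=4T$ and sum over $j$.

**(c)** We bound the chance of one attempt to escape, and then repeat the attempt.

*Step 1: one attempt.* We find $p,C_0>0$ such that, whenever $C_0\alpha(t)\le\rho\le1/(3T)$, the event $S=\mathrm{Stay}([t-3T\rho,t+3T\rho],\rho)$ satisfies

$$\mathbb P(S\mid\mathcal F(t-3T\rho))\le1-p.\tag{8}$$

Let $E=\{|\bar x(t)|<K_1\alpha(t)\}$. By (b), we can fix $K_1$ so that $\mathbb P(S\setminus E\mid\mathcal F(t-3T\rho))\le1/2$. It is enough to show that $\mathbb P(S^c\mid\mathcal F(t))\ge2p$ on $E$. Indeed, conditionally on $\mathcal F(t-3T\rho)$, this gives

$$\mathbb P(S^c)\ge2p\,\mathbb P(E)+\mathbb P(S^c\setminus E)\ge2p\,[1-\mathbb P(S\setminus E)]\ge p.$$

Since the pair is expelling, there is an admissible solution $\zeta$ on some $[0,D_0]$ with $\zeta(0)=0$ and $|\zeta(D_0)|=2$. For a constant $K_2$ chosen below, set

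$$\rho_j=2^jK_2\alpha(t),\qquad t'=t+D_0\rho_0,\qquad\zeta_0(u)=\rho_0\,\zeta\big((u-t)/\rho_0\big).$$

After choosing $K_2$, we take $C_0$ so large that $\rho_0\le\rho$, $D_0\rho_0\le T\rho$, and the stepsizes in the window are small.

We now prescribe samples that imitate $\zeta_0$. By (6), on each step $[t_m,t_{m+1}]\subseteq[t,t']$ the increment of $\zeta_0$ equals $\alpha_m\sum_e\lambda_m(e)\Pi_IF(\theta,e)$ for some probability vector $\lambda_m$. Choose $\hat e_m$ successively to maximize

$$\sum_{k\le m}\alpha_k\lambda_k(e)-\sum_{k<m}\alpha_k\mathbf 1\{\hat e_k=e\}$$

over $e$, where the sums run over these steps. The maximum is positive, because these quantities sum to $\alpha_m$. By induction, every discrepancy $\sum_{k\le m}\alpha_k(\lambda_k(e)-\mathbf 1\{\hat e_k=e\})$ is at least $-\max_k\alpha_k$. The discrepancies sum to zero, so each is $O(\alpha(t))$.

Let $E'$ be the event that $e_m=\hat e_m$ on all these steps. The two partial steps at the ends of $[t,t']$ contribute $O(\alpha(t))$. Since $F$ is Lipschitz, on $S\cap E\cap E'$ we obtain

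$$\max_{[t,t']}|\bar x-\zeta_0|\le(K_1+C)\alpha(t)+CrD_0\rho_0\le\rho_0/T,\tag{9}$$

provided $r$ is small and $K_2$ is large.

Let $E''$ be the event that $\mathrm{Bad}_{1/T}([t',t'+2T\rho_j],\rho_j)$ occurs for no $\rho_j\le\rho$. By (a), we can enlarge $K_2$ so that $\mathbb P(E''\mid\mathcal F(t'))\ge1/2$. The event $E'$ prescribes at most $CD_0K_2$ samples. Hence

$$\mathbb P(E'\cap E''\mid\mathcal F(t))\ge\tfrac12\,p_0^{CD_0K_2}=:2p.$$

We claim that $S\cap E\cap E'\cap E''$ is empty. On this event, (9) gives $|\bar x(t)|\le\rho_0/T$ and $\rho_0\le|\bar x(t')|\le3\rho_0$. Put $u_0=t'$. Suppose $\rho_j\le\rho$, $u_j\in[t,t'+T\rho_j]$ and $|\bar x(u_j)|\ge\rho_j$. The path $\bar x$ is $(\rho_j/T)$-admissible on $[t,t']$ by (9), and on $[t',t'+2T\rho_j]$ by $E''$. Apply Lemma A.3(b) at $u_j$, with $t_-=\max(t,u_j-T\rho_j)$. It gives a time $u_{j+1}\in[t,t'+T\rho_{j+1}]$ with $|\bar x(u_{j+1})|>\rho_{j+1}$.

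Eventually $\rho_{j+1}>\rho$, while $u_{j+1}\le t+3T\rho$. This contradicts $S$, and (8) follows.

*Step 2: many attempts.* Let $u=\tau/\alpha(t)$ be large, and put $\rho=\sqrt{\tau\alpha(t)}$. The middle third of $[t,t+\tau]$ contains $O(u)$ grid points $t_m$. Apply (b) at each of them, with $\tau/3$ in place of $\tau$. Outside an event of probability $Cu\,\omega(\sqrt u)$, the event in (c) forces $|\bar x|\le\rho$ on a deterministic interval of length $\tau/4$.

That interval contains at least $\sqrt u/(48T)$ consecutive windows of length $6T\rho$. Applying (8) to them in turn bounds the probability in (c) by

$$Cu\,\omega(\sqrt u)+(1-p)^{\sqrt u/(48T)},$$

which decays faster than every power of $u$. ∎

For a hyperbolic pair, put $x_n=\Pi_I\theta_n$ and $S_n=\mathrm{Stay}([t_n-1,t_n+1],1/(2T))$. Integrating the tail bound in (b) gives $\mathbb E[|x_n|^2\mathbf 1_{S_n}]\le C\alpha_n^2$. Therefore

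$$\sum_n|x_n|^2<\infty\quad\text{almost surely on the event that }S_n\text{ holds for all large }n.\tag{10}$$

### A.4 Proof of Theorem 2.2

**Part 1.** For each expelling point $\theta$, choose $r$ as in Lemma A.4(c) for $(\theta,I(\theta))$, so small that $N_r$ is the whole ball. For each pattern $I$, countably many of these balls, with centers of pattern $I$, cover all expelling points of pattern $I$.

Fix one such ball and an integer $j\ge1$. By Lemma A.4(c), (7) and the Borel–Cantelli lemma, the event $\mathrm{Stay}([i/j,(i+1)/j],1/(6Tj))$ occurs for only finitely many $i$. Almost surely, this holds for all the chosen balls and all $j$.

Suppose a limit path has constant pattern $I$ on an interval on which it visits an expelling point. On a smaller compact interval, it lies in one of the chosen balls and its projection on $V_I$ is zero. For a fixed large $j$, the event above then occurs for infinitely many $i$, a contradiction. Together with Theorem A.1, this shows that every limit path is an admissible solution of (3).

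Let $\Gamma$ be the limit set. The path $\bar\theta$ is bounded and Lipschitz, so its shifts are relatively compact. Hence every point of $\Gamma$ lies on a limit path, and every limit path lies in $\Gamma$.

Given $x,y\in\Gamma$ and $\eta,T>0$, choose a late time $u$ such that $\bar\theta(u+\cdot)$ is within $\eta/3$, on $[0,2T]$, of a limit path starting at $x$. Choose $u'\ge u+T$ with $|\bar\theta(u')-y|<\eta/3$. Cut $[u,u']$ into pieces with lengths in $[T,2T]$. If $u$ is late enough, then on each piece $\bar\theta$ is within $\eta/3$ of a limit path. These paths form the required chain.

Finally, a constant path at an expelling point is not admissible. This proves part 1.

**Removing the discontinuity.** Let $\theta_*$ be regular, with pattern $I$ and $V_I\ne\mathbb R^d$. Write $\theta=\vartheta+x$ with $\vartheta\in V_I^\perp$ and $x\in V_I$. For $\vartheta$ near $\theta_*$, let $L(\vartheta)$ be the projection onto $V_I^\perp$ along $G(\vartheta)\mathcal T_I$. It is well defined and smooth by $\mathcal R_1$, since $G$ is affine on $V_I^\perp$ near $\theta_*$. By the definition of $g$,

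$$L(\vartheta)f_{\mathbf a}(\vartheta)=g(\vartheta)\qquad\text{for every }\mathbf a\in\mathrm{Pol}(I).\tag{11}$$

On a small ball $B$ around $\theta_*$, define the smooth map $\Psi(\theta)=\vartheta+L(\vartheta)x$. It satisfies

$$\Psi(\theta)=\vartheta+O(|x|),\qquad D\Psi(\theta)=L(\vartheta)+O(|x|).$$

Extend $\Psi$ and $g$ by constants outside their domains. Put $y_n=\Psi(\theta_n)$ and $\xi_{n+1}=L(\vartheta_n)M_{n+1}\mathbf 1\{\theta_n\in B\}$, and define $R_{n+1}$ by (5). Taylor's formula and (11) give

$$|R_{n+1}|\le C(|x_n|+\alpha_n)\qquad\text{whenever }\theta_n,\theta_{n+1}\in B.\tag{12}$$

If $V_I=\mathbb R^d$, then $\theta_*=0$, and we take $y_n$, $\xi_n$ and $R_n$ to be zero.

**Part 2.** The assumptions are invariant under a shift of the stepsizes, so we may start at time $0$. An expelling $\theta_*$ is covered by part 1. Otherwise $\theta_*$ is trapping and, by $\mathcal R_2$, $Dg(\theta_*)$ has an eigenvalue with positive real part.

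Let $E=\{\theta_n\to\theta_*\}$. On $E$ we have $y_n\to\theta_*$, and (10) and (12) give $\sum_n|R_n|^2<\infty$. Since $g(\theta_*)=0$, (11) shows that on $E$, uniformly over the possible samples,

$$\xi_{n+1}=L(\theta_*)F(\theta_*,e_n)+o(1).$$

By $\mathcal R_3$, some $e\in\mathcal E$ has $P^+L(\theta_*)F(\theta_*,e)\ne0$. This sample has conditional probability at least $p_0$ at every step. Theorem A.2 gives $\mathbb P(E)=0$.

**Part 3.** Let $\theta_*$ be a sink. There are a quadratic norm $\|\cdot\|$ on $V_I^\perp$ and $\kappa>0$ such that, for $y$ near $\theta_*$ and small $\alpha$,

$$\|y+\alpha g(y)-\theta_*\|\le(1-\kappa\alpha)\|y-\theta_*\|.$$

Start at time $n$, and let $w_m=\sum_{k=n}^{m-1}\alpha_k\xi_{k+1}$. While the iterates are near $\theta_*$ and $w_m$ is small, (5) gives

$$\|y_{m+1}-w_{m+1}-\theta_*\|\le(1-\kappa\alpha_m)\|y_m-w_m-\theta_*\|+C\alpha_m(|w_m|+|R_{m+1}|).\tag{13}$$

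Fix $r$ so small that $N_r$ is a ball on which (10), (12) and (13) apply, and so that Lemma A.4(a) holds with $D=T+1$ and $\eta=1/T$. Then fix $\rho\le1/(2T)$, small compared with $r$. Let $O$ be the ball of radius $\rho/T$ around $\theta_*$, and let $\theta_n\in O$.

Put $W_i=[t_n+i\rho,\,t_n+(i+T+1)\rho]$. Consider the event that $\sup_m|w_m|\le\rho$ and no $\mathrm{Bad}_{1/T}(W_i,\rho)$ occurs. By Doob's inequality, Lemma A.4(a) and (7), its probability is at least $1-C_\rho\sum_{m\ge n}\alpha_m^2$. We show that $\theta_m\to\theta_*$ almost surely on this event, for $n$ large.

Let $\sigma$ be the first time at which $|\bar x|=\rho$ or $|\bar\theta-\theta_*|=r/2$, and suppose $\sigma<\infty$. By (12) and (13), $|y_m-\theta_*|\le C\rho$ whenever $t_m\le\sigma$. Since $\theta_m=y_m+O(|x_m|)$ and $\bar\theta$ is Lipschitz near $\theta_*$, we get

$$|\bar\theta-\theta_*|\le C\rho<r/2\qquad\text{on }[t_n,\sigma+(T+1)\rho].$$

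So $|\bar x(\sigma)|=\rho$. The interval $[\max(t_n,\sigma-T\rho),\sigma]$ lies in some $W_i$, and hence $\bar x$ is $(\rho/T)$-admissible on it. By Lemma A.3(d), $|\bar x|$ exceeds $2\rho$ on this interval. This contradicts the definition of $\sigma$.

Thus $\sigma=\infty$. Now (10) gives $x_m\to0$, and (12) gives $R_m\to0$. The martingale $(w_m)$ converges. Restarting (13) at later and later times shows that $y_m\to\theta_*$, and therefore $\theta_m\to\theta_*$. ∎

## B Proof of Genericity

We begin with a test for hyperbolicity. Suppose $\dim V_I=2$. The patterns $I[x]$ cut $V_I$ into the normal cones of the polygon $\sum_s\mathrm{co}\{\Pi_I\phi(s,a):a\in I(s)\}$. So $V_I\setminus\{0\}$ consists of open sectors, each of angle less than $\pi$, and the rays between them. Number them cyclically, with sector $i$ between rays $i$ and $i+1$. Let $v_i$ be the velocity of (4) in sector $i$, and let $\psi_i$ be a nonzero tie vector normal to ray $i$.

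**Lemma B.1.** *Suppose $0\notin H(x)$ for $x\ne0$. Suppose also that $|\prod_i\psi_i^Tv_i|$ and $|\prod_i\psi_{i+1}^Tv_i|$ are nonzero and different. Then the pair is hyperbolic.*

*Proof.* At each ray, the adjacent velocities either cross it in the same direction, both point away from it, or both point towards it. The first two cases are expelling. Away from $0$, an admissible solution on $\mathbb R$ therefore passes through a ray of the first kind instantly. It never visits a ray of the second kind, since it could arrive there only by sliding. It cannot leave a ray of the third kind except through $0$.

Take a bounded admissible solution and a maximal interval $(u_1,u_2)$ on which it is nonzero. Suppose it makes finitely many crossings there. Near $u_1$ it then lies in one sector or on one attracting ray, and it moves in a fixed direction with speed bounded below. Boundedness gives $u_1>-\infty$ and $x(u_1)=0$. So it moves radially outwards and continues to do so forever, a contradiction.

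If it makes infinitely many crossings, then it traverses all sectors in cyclic order. By scaling, it winds in this way in both time directions. Within sector $i$, the determinant of $(x,v_i)$ is constant. Hence one turn multiplies $|x|$ by the ratio of the two products in the statement, or by its inverse. The solution is then unbounded in one time direction. ∎

*Proof of Proposition 2.3.* It is enough to work with $\bar r$ in place of $r$. Put $N=|\mathcal S||\mathcal A|$ and $k(I)=\sum_s(|I(s)|-1)$, and write $\circ$ for the entrywise product.

For almost every $\Phi$, any $d$ rows are independent and $\dim V_I=\min(k(I),d)$ for all $I$. If $V_I=\mathbb R^d$, the only point with pattern $I$ is the origin. Otherwise $k:=k(I)<d$, and $\mathrm{Pol}(I)$ consists of all selections from $I$. In this case let $\mathcal M_I$ be the set of positive vectors in the affine hull of $\{\mu_{\mathbf a}:\mathbf a\in\mathrm{Pol}(I)\}$. It does not depend on $\Phi$.

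*Step 1: $\dim\mathcal T_I\le k$.* Let $\nu\in\mathcal T_I$ and $\nu(s)=\sum_a\nu(s,a)$. Then $\nu$ has total mass zero and satisfies

$$\nu(s')=\sum_{s,a}\nu(s,a)P(s'|s,a),\qquad\nu(s,a)=\epsilon\nu(s)/|\mathcal A|\quad\text{for }a\notin I(s).$$

Fix $\mathbf a\in\mathrm{Pol}(I)$, and impose the second equation also for $a\in I(s)\setminus\{\mathbf a(s)\}$. These $k$ conditions make $\nu$ a stationary signed measure of $\pi^\epsilon_{\mathbf a}$ with mass zero. By $\mathcal B_2$, $\nu=0$.

*Step 2: finiteness and $\mathcal R_3$.* Consider the map $(\theta,\mu)\mapsto G(\theta)\mu$, for $\theta$ of pattern $I$ and $\mu\in\mathcal M_I$. Every equilibrium of pattern $I$ gives a zero of it. Its derivative in $\bar r$ is $\Phi^T\mathrm{diag}(\mu)$, which is onto. By parametric transversality, $0$ is a regular value for almost every $\bar r$. The domain has dimension at most $d$, so the zero set is discrete. Being semialgebraic, it is finite.

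At an equilibrium $\theta_*$, write $G=G(\theta_*)$ and $\mu=\sum\lambda_{\mathbf a}\mu_{\mathbf a}$ with convex weights. The matrix $A=\sum\lambda_{\mathbf a}A_{\mathbf a}$ is positive definite by $\mathcal B_4$. The derivative

$$V_I^\perp\times\mathcal T_I\ni(v,\nu)\mapsto-Av+G\nu\in\mathbb R^d\tag{14}$$

is onto, and hence bijective. So $\dim\mathcal T_I=k$ and $G$ is injective on $\mathcal T_I$.

If $k=0$, regularity follows from $\mathcal B_4$. If $k\ge1$, then $\Delta=\Delta(\theta_*)\ne0$. Since $\Phi^T(\mu\circ\Delta)=0$, the vector $\Delta$ has more than $d$ nonzero entries. This proves $\mathcal R_3$, and it shows that $N\ge3$.

*Step 3: directions of the drifts.* We show that, for almost every $(\Phi,\bar r)$, the following hold at each equilibrium with $\dim V_I\in\{1,2\}$. The vectors $f_{\mathbf a}(\theta_*)$, $\mathbf a\in\mathrm{Pol}(I)$, are nonzero. If $\dim V_I=2$, none is parallel to another or to a tie vector.

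We have $f_{\mathbf a}(\theta_*)=\Phi^T(\mu_{\mathbf a}\circ\Delta)$. A tie vector equals $\Phi^Tz$, where $z$ is a difference of two coordinate vectors. The $\mu_{\mathbf a}$ are distinct because $\epsilon<1$.

First let $V_I=\mathbb R^d$, so that $\Delta=\bar r$. The case $d=1$ is immediate. If $d=2$, then $N\ge3$, and for almost every $\bar r$ each $\mu_{\mathbf a}\circ\bar r$ is parallel neither to another such vector nor to any $z$. Their images under almost every $\Phi^T$ have the same property.

Now let $1\le k<d$. Consider the tuples $(\mu,\Delta,\Phi,\theta)$ with

$$\mu\in\mathcal M_I,\quad\Delta\ne0,\quad\Phi^T(\mu\circ\Delta)=0,\quad\dim V_I=k,\quad\theta\in V_I^\perp.$$

They form a manifold of dimension $k+N+(N-1)d+(d-k)=N+Nd$. The formula $\bar r=\Delta-(\gamma P_{\mathbf a}-\mathrm{Id})\Phi\theta$ maps it smoothly to the space of pairs $(\Phi,\bar r)$, which has the same dimension. Null sets map to null sets, so it suffices to treat almost every tuple.

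For almost every $(\mu,\Delta)$, the vectors $\mu\circ\Delta$, $\mu_{\mathbf a}\circ\Delta$ and $z$ are independent. Indeed, we may assume that $\mu\ne\mu_{\mathbf a}$ and that $\Delta$ has no zero entry. Suppose $z=\nu\circ\Delta$ with $\nu\in\mathrm{span}(\mu,\mu_{\mathbf a})$. Then $\nu$ vanishes at a fixed coordinate outside the support of $z$, which determines $\nu$ up to scale. The entries of $z$ sum to zero, so $\Delta$ lies in the hyperplane $\nu^T\Delta=0$.

If $k=2$, almost every $\mu$ is off the line through $\mu_{\mathbf a}$ and $\mu_{\mathbf a'}$. Then $\mu\circ\Delta$, $\mu_{\mathbf a}\circ\Delta$ and $\mu_{\mathbf a'}\circ\Delta$ are independent too. Since $d\ge2$, almost every $\Phi^T$ that annihilates the first vector of such a triple maps the other two to independent vectors. This proves the claim.

*Step 4: a change of basis.* Fix $(\Phi,\bar r)$ as in Steps 2 and 3, and replace $\Phi$ by $\Phi S$ with $S$ invertible. This preserves $\mathcal B_4$, the temporal differences and the patterns, and it maps each equilibrium $\theta_*$ to $S^{-1}\theta_*$. Put $\Sigma=SS^T$ and $K=\Sigma^{-1}$. We show that the remaining conditions hold for almost every $S$.

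*Regularity.* Let the columns of $U$ and $W$ be bases of $\mathcal U=V_I^\perp$ and $\mathcal W=(G\mathcal T_I)^\perp$. By (14), $W^TAU$ is invertible. For the new features, $\mathcal R_1$ says that $W^TKU$ is invertible. Differentiating $g(\vartheta)=L(\vartheta)G(\vartheta)\mu$ gives $Dg(\theta_*)=-L(\theta_*)A$ on $V_I^\perp$. Applied to the new features, this formula shows that the eigenvalues of $Dg$ solve

$$\det W^T(\lambda K+A)U=0.$$

Let $\kappa_i$ be the eigenvalues of $X(K)=(W^TAU)^{-1}W^TKU$. Conditions $\mathcal R_1$ and $\mathcal R_2$ hold if $\prod_{i,j}(\kappa_i+\kappa_j)\ne0$. This product is a polynomial in $K$, so it suffices to find one symmetric $K$ at which it is nonzero.

The form $w^TAv$ is positive definite on $\mathcal Z=\mathcal U\cap\mathcal W$. We can therefore write $\mathcal U=\mathcal Z\oplus\mathcal U'$ and $\mathcal W=\mathcal Z\oplus\mathcal W'$ so that this form is block diagonal on $\mathcal W\times\mathcal U$. The sum $\mathcal Z\oplus\mathcal U'\oplus\mathcal W'$ is direct. Hence there is a symmetric $K$ whose form is Euclidean on $\mathcal Z\times\mathcal Z$, agrees with $A$ on $\mathcal W'\times\mathcal U'$, and vanishes on the two mixed blocks. Then $X(K)$ has two diagonal blocks: the inverse of a positive definite matrix, and the identity. All $\kappa_i$ have positive real part, as required.

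*Hyperbolicity.* For a tie vector $\psi$, the change of basis replaces $\psi^Tf_{\mathbf a}(\theta_*)$ by $\psi^T\Sigma f_{\mathbf a}(\theta_*)$. By Step 3, this is a nonzero linear form in the symmetric matrix $\Sigma$. This settles the case $\dim V_I=1$.

Let $\dim V_I=2$, and write $f_i=f_{\mathbf a}(\theta_*)$ for the policy $\mathbf a$ of sector $i$. On each ray, $H$ is the segment between the two adjacent velocities. It avoids $0$ if the form $\psi^T\Sigma v$ is nondegenerate on $V_I\times\mathrm{span}(f_{i-1},f_i)$. Both factors are planes, so some symmetric $\Sigma$ has this property: take the Euclidean form on their intersection and any nondegenerate pairing of complements. Hence almost every $\Sigma$ has it.

To apply Lemma B.1, it remains to show that

$$\prod_i\psi_i^T\Sigma f_i\not\equiv\pm\prod_i\psi_{i+1}^T\Sigma f_i.$$

Otherwise, by unique factorization, $\psi_1^T\Sigma f_1$ is proportional to some $\psi_{j+1}^T\Sigma f_j$. Substitute $\Sigma=yy^T$ and factor again. Either $f_1\parallel\psi_{j+1}$, or both $f_1\parallel f_j$ and $\psi_1\parallel\psi_{j+1}$. Step 3 excludes the first case. In the second it forces $j=1$, so $\psi_1\parallel\psi_2$. This is impossible for a sector of angle less than $\pi$.

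*Step 5: conclusion.* The conditions verified above define a semialgebraic, and hence measurable, set of pairs. For almost every $(\Phi,\bar r)$ satisfying $\mathcal B_1$ and $\mathcal B_4$, the pair $(\Phi S,\bar r)$ lies in this set for almost every $S$. By Fubini's theorem, one fixed $S$ works for almost every such $(\Phi,\bar r)$. The bijection $\Phi\mapsto\Phi S$ preserves $\mathcal B_1$, $\mathcal B_4$ and null sets, which completes the proof. ∎
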